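\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\conf}{conf}

\begin{document}
\title{$\Gamma$--counterparts for convex integer optimization:\\ an exact algorithm and a matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Bertsimas and Sim, $\Gamma$--uncertainty in the costs preserves the polynomial solvability of binary linear programs. We determine what happens for integer variables with exponentially large ranges. We consider separable convex programs over box--integer polytopes, which include all $0/1$--polytopes, totally unimodular systems and submodular flows. The decisive parameter is the number $k$ of classes of deviations; for linear costs, it is the number of distinct lengths of the uncertainty intervals. We solve the $\Gamma$--counterpart of size $N$ exactly in time $N^{O(k)}$, using only a linear optimization oracle for the original feasible set. Under the Exponential Time Hypothesis, no algorithm runs in time $f(k)N^{o(k)}$, even for integer minimum cost flows with linear costs. For unbounded $k$, the robust flow problem is NP--hard already for two nodes and $\Gamma=1$. We apply the results to congestion costs, uncertain deadlines and least squares.
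\end{abstract}

\section{Introduction}
Robust optimization protects a decision against all data in a prescribed uncertainty set. For discrete programs, this protection often destroys polynomial solvability. The best known exception is due to Bertsimas and Sim \cite{BS}: if at most $\Gamma$ cost coefficients of a binary linear program with $n$ variables deviate, then $n+1$ nominal programs yield a robust optimum. Adelhütte and Liers \cite{AL} defined the $\Gamma$--counterpart for a sum of $m$ nonlinear terms. They obtained polynomially many oracle calls for $0/1$--functions and for programs with an assignment structure. Their reformulation for more general linear uncertainty has $O(m2^m)$ subproblems, and they ask for further assumptions under which this number becomes polynomial.

These positive results rely on each deviation taking only few values, so that a dual threshold can be enumerated. This fails when the variables are flows, times or quantities with bounds encoded in binary. For example, \cite{BS} solves the robust minimum cost flow problem for binary flows and for real flows, but neither method gives a polynomial algorithm for integer flows. This paper treats the general integer case.

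\paragraph*{Contribution:}
We study separable convex objectives over the integer points of a box--integer polytope. The uncertain terms are partitioned into $k$ \emph{classes}. Within a class, the deviations have a common slope, or are integer translates of one convex function, or depend on variables with short ranges. The nominal costs may all be different. We prove the following:
\begin{enumerate}
\item The $\Gamma$--counterpart can be solved exactly in time $N^{O(k)}$ with a linear optimization oracle for the unchanged feasible set (Theorem~\ref{Theo:Main}). Here $\Gamma$ is part of the input, and all numbers are encoded in binary.
\item The exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH), already for integer flows in the original model of Bertsimas and Sim (Theorem~\ref{Theo:ETH}).
\item For $\Gamma=1$, the problem is NP--hard if we drop either the bound on $k$ or box--integrality (Theorem~\ref{Theo:One}). The latter applies to the deadline and least squares objectives of \cite{AL}, on feasible sets over which all separable convex functions are easy to minimize.
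\end{enumerate}
The algorithm does not enumerate the threshold. It enumerates how many terms of each class lie just above it and further above it. For fixed counts, we give a convex formulation with only one integer variable per class whose solutions can be rounded without loss.

\paragraph*{Outline:}
Section~\ref{Sec:Model} states the model. Section~\ref{Sec:Ref} develops the reformulations and the algorithm, and Section~\ref{Sec:Lower} proves the lower bounds. Section~\ref{Sec:Ex} applies both to examples. Section~\ref{Sec:Con} lists open questions.

\paragraph*{Literature review:}
The closest earlier work is by Goetzmann, Stiller and Telha \cite{GST}. They reduce cost--robust integer linear programs to programs with piecewise linear objectives and apply this to totally unimodular systems. Their exact method is pseudo--polynomial in the variable bounds. For nonnegative data, it becomes polynomial at the price of a factor $1+\varepsilon$. Threshold enumeration is also used in $k$--sum optimization \cite{PRT}. Overviews of the complexity of robust integer flows and of robust integer programs are given in \cite{CK} and \cite{PKGH}. Without uncertainty, separable convex programs over totally unimodular systems are polynomially solvable \cite{HS}. We know of no earlier exact algorithm or lower bound in terms of the number of distinct deviations.

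Several ingredients are borrowed. We use the ellipsoid method \cite{GLS} and Lenstra's algorithm \cite{Lenstra}. Majorization by an auxiliary vector is a known way to convexify symmetric sets \cite{KTR}. Our hardness result for $\Gamma=1$ is a close relative of the NP--hardness of optimizing over mixing sets, due to Eisenbrand and Rothvoß \cite{ER}. Its proof uses the Chinese remainder encoding of \cite{SM} and a perturbation in the spirit of \cite{Lagarias}. The main new results are Theorems~\ref{Theo:Main} and~\ref{Theo:ETH}.

\section{The modeling framework}\label{Sec:Model}
\subsection{Revisiting $\Gamma$--counterparts for nonlinear programs}
We write $[m]:=\{1,\dots,m\}$ and $t_+:=\max\{t,0\}$. The sum of the $r$ largest entries of a vector $v$ is $\tp_r(v)$. For $i\in[m]$, let $f_i(x,u^i)$ be a term with uncertainty set $\mathcal U_i$ and nominal scenario $\overline u^i\in\mathcal U_i$. Its nominal value, worst--case value and deviation are
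\[
\overline f_i(x):=f_i(x,\overline u^i),\qquad \hat f_i(x):=\sup_{u^i\in\mathcal U_i}f_i(x,u^i),\qquad \delta_i(x):=\hat f_i(x)-\overline f_i(x)\ge0.
\]
For $\Gamma\in[m]$, the $\Gamma$--counterpart of \cite{AL} lets at most $\Gamma$ terms deviate:
\begin{equation}\label{Prob:Gamma}
\min_{x\in\X}F(x),\qquad F(x):=\sum_{i\in[m]}\overline f_i(x)+\tp_\Gamma\big(\delta_1(x),\dots,\delta_m(x)\big).
\end{equation}

\begin{prop}[cf.\ \cite{BS} and \cite{AL}, Lemma 3.1]\label{Prop:Dual}
For $v\in\R^m$ and $\Gamma\in[m]$,
\[
\tp_\Gamma(v)=\min_{\theta\in\R}\Big\{\Gamma\theta+\sum_{i\in[m]}(v_i-\theta)_+\Big\}.
\]
The minimum is attained at the $\Gamma$--th largest entry of $v$.
\end{prop}
We call $\theta$ the \emph{threshold}.

\subsection{Convex integer programs and applications}
A polytope $P$ is \emph{box--integer} if its intersection with every box with integral bounds has only integral vertices. This holds for $0/1$--polytopes and for polytopes defined by totally unimodular or box--TDI systems with integral right--hand sides. The latter include polymatroid intersections and submodular flows; see \cite{CGR} for background.

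We identify a function on $\Z$ with its piecewise linear interpolation on $\R$. Convexity refers to this interpolation.

\begin{assumption}\label{Ass}
For program~\eqref{Prob:Gamma}, we assume:
\begin{itemize}
\item[(i)] $\X=P\cap\Z^n$ for a nonempty box--integer polytope $P$. Given $c\in\mathbb Q^n$, an oracle returns a minimizer of $c^Tx$ over $\X$.
\item[(ii)] Term $i$ depends on one signed coordinate $l_i(x)\in\{\pm x_1,\dots,\pm x_n\}$. We are given a convex function $\varphi_i\colon\Z\to\Z$, a convex nondecreasing function $\psi_i\colon\Z\to\Z_{\ge0}$ and a \emph{cap} $\kappa_i\in\Z_{\ge0}\cup\{\infty\}$ such that, on $\X$,
\[
\hat f_i(x)=\varphi_i(l_i(x))+\psi_i(l_i(x)),\qquad \delta_i(x)=\min\{\kappa_i,\psi_i(l_i(x))\}.
\]
\end{itemize}
\end{assumption}
For $\kappa_i=\infty$, the function $\varphi_i$ is the nominal cost and $\psi_i$ is the deviation. Finite caps are needed for deadlines. Terms with $\kappa_i=0$ are \emph{certain}, and all others are \emph{uncertain}. Rational data are covered by scaling the objective.

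\begin{definition}\label{Def:Class}
A set $J$ of uncertain terms is a \emph{class} if it is of one of the following kinds:
\begin{itemize}
\item[(a)] \emph{Short:} for each $i\in J$, the set $l_i(\X)$ lies in an explicitly listed interval $T_i$ of integers.
\item[(b)] \emph{Linear:} $\psi_i(t)=(dt-a_i)_+$ for $i\in J$, with a common $d\in\Z_{>0}$ and arbitrary $a_i\in\Z$.
\item[(c)] \emph{Convex:} $\psi_i(t)=\psi(t-a_i)$ for $i\in J$, with a common function $\psi$ and arbitrary $a_i\in\Z$.
\end{itemize}
\end{definition}
Subsets of classes are classes. We are given a positive integer $B$ that bounds $\|x\|_\infty$ and all $\psi_i(l_i(x))$ on $\X$, all finite caps, and all numbers $d$ and $|a_i|$. The \emph{size} $N\ge2$ bounds $n$, $m$, $\log B$ and the cardinalities $|T_i|$. We assume that $\varphi_i(t)$ and $\psi_i(t)$ can be computed in time polynomial in $N$ and the encoding length of $t$.

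\paragraph{Integer flows under uncertainty}
Let $\X$ be the set of integer flows in a network with $m$ arcs, integral supplies and finite integral lower and upper capacities. Unit costs $u_i\in[\overline u_i,\overline u_i+\Delta u_i]$ give
\begin{equation}\label{Prob:Flow}
\min_{x\in\X}\ \overline u^Tx+\tp_\Gamma(\Delta u_1x_1,\dots,\Delta u_mx_m).
\end{equation}

\paragraph{Deadline uncertainties}
In the logistics model of \cite{AL}, the terms are $(x_i-b_i)_+$ with due times $b_i\in[\overline b_i-\Delta b_i,\overline b_i]$ and nominal scenario $\overline b_i$.

\paragraph{Least squares under uncertainty}
The terms in Example~4.4 of \cite{AL} are $(x_i-u_i)^2$ with targets $u_i\in[\overline u_i,\overline u_i+\Delta u_i]$. We consider them for integer $x$.

\section{Reformulations for programs with few classes of deviations}\label{Sec:Ref}
Throughout this section, Assumption~\ref{Ass} holds and \emph{polynomial} means polynomial in $N$. We have $\overline f_i=\varphi_i+(\psi_i-\kappa_i)_+$, where we omit the argument $l_i(x)$. Distinguishing $\theta\ge\kappa_i$ and $\theta<\kappa_i$ gives
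\[
\overline f_i+(\delta_i-\theta)_+=\varphi_i+(\psi_i-\min\{\theta,\kappa_i\})_+.
\]
Let $h_{i,\theta}$ be the interpolation of the function $t\mapsto(\psi_i(t)-\theta)_+$ on $\Z$. The positive part is taken \emph{before} interpolating. For $x\in P$ and $\theta\in[0,B]$, set
\[
\Phi(x,\theta):=\Gamma\theta+\sum_{i\in[m]}\Big(\varphi_i(l_i(x))+h_{i,\min\{\theta,\kappa_i\}}(l_i(x))\Big).
\]
Proposition~\ref{Prop:Dual} yields
\begin{equation}\label{Eq:FPhi}
F(x)=\min_{\theta\in[0,B]}\Phi(x,\theta)\qquad\text{for all }x\in\X.
\end{equation}

\begin{lemma}\label{Lem:Round}
Given rational $x\in P$ and $\theta\in[0,B]$ of polynomial encoding length, one can find $x'\in\X$ with $F(x')\le\Phi(x',\theta)\le\Phi(x,\theta)$ in oracle--polynomial time.
\end{lemma}
\begin{proof}
The oracle allows us to separate over $P$ (\cite{GLS}, Theorem 6.4.9). Hence we can write $x$ as a convex combination of at most $n+1$ vertices of $P\cap[\lfloor x\rfloor,\lceil x\rceil]$ (\cite{GLS}, Theorem 6.5.11). These vertices lie in $\X$ by box--integrality. The function $\Phi(\cdot,\theta)$ is affine on this box, so one vertex $x'$ satisfies $\Phi(x',\theta)\le\Phi(x,\theta)$. Now apply~\eqref{Eq:FPhi}.
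\end{proof}

It therefore suffices to minimize $\Phi$ over $P\times[0,B]$. For fixed $\theta$, each $h_{i,\theta}$ is convex and nondecreasing. However, $h_{i,\theta}(t)$ is bilinear in $(t,\theta)$ on the unit interval in which $\psi_i$ crosses $\theta$. Thus $\Phi$ is not convex, and there may be exponentially many such intervals. We remove this obstacle with one integer variable per class.

We call a polytope \emph{well described} if it is defined by inequalities of polynomial encoding length and can be separated in oracle--polynomial time. A convex function is \emph{well described} if, on its domain, it is a maximum of affine functions of polynomial encoding length and a maximizing one can be found in polynomial time. The number of inequalities or affine functions may be exponential.

\begin{prop}\label{Prop:Lenstra}
Let $Q\subseteq\R^k\times\R^q$ be a polytope of polynomial dimension and $C$ a convex function on $Q$, both well described. In time $k^{O(k)}N^{O(1)}$, one can minimize $C$ over $Q\cap(\Z^k\times\R^q)$ or find that this set is empty.
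\end{prop}
\begin{proof}
We use the oracle form of Lenstra's algorithm. Given a bounded convex set in $\R^k$ by a strong separation oracle and an enclosing ball, it finds an integer point or decides that there is none, in time $k^{O(k)}$ times a polynomial (\cite{Dadush}, Chapter 7; see also \cite{GLS}, Section 6.7, and \cite{HK}).

For rational $V$, we can optimize linear functions over the projection of $\{(z,y)\in Q:C(z,y)\le V\}$ onto $z$. Hence we can separate over it (\cite{GLS}, Theorem 6.4.9) and test whether it contains an integer point. For every feasible integer $z$, the value $\min_yC(z,y)$ is a rational number of polynomial encoding length. So polynomially many bisection steps on $V$ find an optimal $z$. A linear program then gives $y$.
\end{proof}

For a class $J$, put $H_J(x,\theta):=\sum_{i\in J}h_{i,\theta}(l_i(x))$.

\begin{definition}\label{Def:Model}
A \emph{model} of $J$ is a well described polytope $Q$ together with a well described convex cost $C$. Its variables are $x\in P$, $\theta\in[0,B]$, a scalar $z$ and polynomially many auxiliary variables.
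\begin{itemize}
\item The model is \emph{sound} if $C\ge H_J(x,\theta)$ at every point of $Q$ with $z\in\Z$.
\item A list of models is \emph{complete} if every $(x,\theta)\in\X\times[0,B]$ extends to a point of one of the models with $z\in\Z$ and $C=H_J(x,\theta)$.
\end{itemize}
\end{definition}
Soundness is required for fractional $x$, but completeness only for integral $x$. This is why short lists exist.

\subsection{Short and linear deviations}
\begin{lemma}\label{Lem:Short}
For a short class, a complete list of sound models can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Choose consecutive elements $\theta^-<\theta^+$ of $\{0,B\}\cup\{\psi_i(t):i\in J,\ t\in T_i\}$ and a count $s\in\{0,\dots,|J|\}$. Let $E$ be the set of pairs $(i,t)$ with $t\in T_i$ and $\psi_i(t)\ge\theta^+$. The model has auxiliary variables $\mu_{it}\ge0$ and the constraints $z=0$, $\theta^-\le\theta\le\theta^+$ and
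\[
\sum_{t\in T_i}\mu_{it}=1,\quad \sum_{t\in T_i}t\mu_{it}=l_i(x)\quad(i\in J),\qquad \sum_{(i,t)\in E}\mu_{it}=s.
\]
Its cost is $C:=\sum_{(i,t)\in E}\mu_{it}\psi_i(t)-s\theta$. At feasible points, $C=\sum_{i,t}\mu_{it}h_{i,\theta}(t)$. Jensen's inequality gives soundness. For $x\in\X$, the choice $\mu_{i,l_i(x)}=1$ makes $s$ an integer and gives equality.
\end{proof}

\begin{lemma}\label{Lem:Linear}
For a linear class, a complete list of sound models can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Choose consecutive elements $r^-<r^+$ of $\{0,d\}\cup\{(-a_i)\bmod d:i\in J\}$ and a count $s\in\{0,\dots,|J|\}$. Let $\alpha_i$ be the least integer greater than $r^-$ that is congruent to $-a_i$ modulo $d$. Then $r^+\le\alpha_i\le r^-+d$, and $c_i:=(\alpha_i+a_i)/d-1$ is an integer with $c_i\ge-B$.

Write $r:=\theta-dz$. The model has variables $z\in[0,B]$, $y\in[0,1]^J$, $w\in[0,2B]^J$ and the constraints
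\[
r^-\le r\le r^+,\qquad \sum_{i\in J}y_i=s,\qquad l_i(x)\le z+c_i+y_i+w_i\quad(i\in J).
\]
Its cost is the linear function $C:=\sum_{i\in J}(\alpha_iy_i+dw_i)-sr$.

Let $z\in\Z$. Then $h_{i,\theta}$ vanishes up to $z+c_i$, has slope $\alpha_i-r\in[0,d]$ on the next unit interval, and has slope $d$ afterwards. Hence
\[
h_{i,\theta}(l_i(x))\le(\alpha_i-r)y_i+dw_i.
\]
Summing over $i$ gives soundness.

Given $x\in\X$ and $\theta$, take $z=\lfloor\theta/d\rfloor$ and an interval $[r^-,r^+]$ that contains $r$. Set $y_i=1$ if $l_i(x)>z+c_i$ and $y_i=0$ otherwise, and set $w_i=(l_i(x)-z-c_i-1)_+$. With $s=\sum_iy_i$, this point is feasible and the last inequality is an equation for every $i$.
\end{proof}

\subsection{Convex deviations}
For nonlinear $\psi$, the condition $\psi(z)\le\theta\le\psi(z+1)$ is not convex, and the slopes of $h_{i,\theta}$ depend on $z$. We therefore drop this condition and replace the arguments by a majorizing vector. Entries of this vector near the threshold are forced to be integers. The remaining entries pay a minimum charge that covers any interpolation error.

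\begin{lemma}\label{Lem:Convex}
For a convex class, a complete list of sound models can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Put $\xi_i:=l_i(x)-a_i\in[-2B,2B]$, and let $h_\theta$ be the interpolation of $t\mapsto(\psi(t)-\theta)_+$ on $\Z$. Since the $a_i$ are integers, $H_J(x,\theta)=\sum_{i\in J}h_\theta(\xi_i)$.

Let $\gamma$ range over $0$ and the powers $1,2,4,\dots$, up to the first power that is at least $\psi(2B)$. Let $b_\gamma$ be the largest integer in $[-2B,2B]$ such that $\psi(t+1)-\psi(t)\le\gamma$ for all integers $t$ with $-2B\le t<b_\gamma$. By convexity, bisection finds $b_\gamma$.

There is one model for each $\gamma$ and all nonnegative integers $s_0,s_1,s_2,s_*$ with sum $|J|$. It has variables $z,y_1,\dots,y_{s_*}\in[-2B,2B]$. With
\[
v:=(y_1,\dots,y_{s_*},\underbrace{z+2,\dots,z+2}_{s_2},\underbrace{z+1,\dots,z+1}_{s_1},\underbrace{z,\dots,z}_{s_0}),
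\]
its constraints are
\begin{align}
\tp_r(\xi)&\le v_1+\dots+v_r &&\text{for } r=1,\dots,|J|,\label{Con:Maj}\\
\theta&\le\psi(b_\gamma)&&\text{if }b_\gamma<2B.\label{Con:Theta}
\end{align}
Its cost is
\[
C:=\sum_{r=1}^{s_*}\max\{\psi(y_r)-\theta,\gamma\}+\sum_{e=0}^2s_e\,(\psi(z+e)-\theta)_+.
\]
Sorting separates~\eqref{Con:Maj}, and $C$ is convex and well described. The number of models is polynomial.

\emph{Soundness.} Constraint~\eqref{Con:Maj} implies $\tp_r(\xi)\le\tp_r(v)$ for all $r$, so $\xi$ is weakly majorized by $v$. Since $h_\theta$ is convex and nondecreasing, the Tomić--Weyl inequality (\cite{MOA}, 4.B.2) gives
\[
\sum_ih_\theta(\xi_i)\le\sum_rh_\theta(v_r).
\]
For $z\in\Z$, we have $h_\theta(z+e)=(\psi(z+e)-\theta)_+$. It remains to show $h_\theta(y)\le\max\{\psi(y)-\theta,\gamma\}$ for real $y\in[t,t+1]\subseteq[-2B,2B]$ with $t\in\Z$. We distinguish three cases:
\begin{enumerate}
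\item[i)] If $\theta\le\psi(t)$, then $h_\theta(y)=\psi(y)-\theta$.
\item[ii)] If $\theta\ge\psi(t+1)$, then $h_\theta(y)=0$.
\item[iii)] If $\psi(t)<\theta<\psi(t+1)$, then $t<b_\gamma$, either because $b_\gamma=2B$ or by~\eqref{Con:Theta}. Hence $h_\theta(y)\le\psi(t+1)-\psi(t)\le\gamma$.
\end{enumerate}

\emph{Completeness.} Let $x\in\X$ and $\theta\in[0,B]$. If $\theta<\psi(-2B)$, take $\gamma=0$, $z=0$ and $s_*=|J|$, and let $y$ be $\xi$ in nonincreasing order. If $\theta\ge\psi(2B)$, take the largest $\gamma$, $z=2B$ and $s_0=|J|$. Both points are feasible and have cost $H_J(x,\theta)$.

Otherwise, there is an integer $z\in[-2B,2B)$ with $\psi(z)\le\theta<\psi(z+1)$. Put $g:=\psi(z+1)-\psi(z)\ge1$, and choose the power of two with $g\le\gamma<2g$. Convexity gives $b_\gamma\ge z+1$, so~\eqref{Con:Theta} holds. Let $v$ be the vector of the numbers $\max\{\xi_i,z\}$ in nonincreasing order. Its entries of value at least $z+3$ form $y$, and the others determine $s_0,s_1,s_2$. Then~\eqref{Con:Maj} holds. Moreover,
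\[
\psi(y_r)-\theta>\psi(z+3)-\psi(z+1)\ge2g>\gamma,
\]
so the minimum charge is never paid. The entries that were raised to $z$ cost nothing. Thus $C=H_J(x,\theta)$.
\end{proof}

\subsection{Combining the classes}
\begin{theorem}\label{Theo:Main}
Let Assumption~\ref{Ass} hold, and let a partition of the uncertain terms into $k\ge1$ classes be given. For every $\Gamma\in[m]$, an optimal solution of $\Gamma$--counterpart~\eqref{Prob:Gamma} can be computed with $N^{O(k)}$ oracle calls and bit operations.
\end{theorem}
\begin{proof}
Choose consecutive elements $\theta^-<\theta^+$ of the set that consists of $0$, $B$ and the finite caps. For $\theta\in[\theta^-,\theta^+]$, we have $\min\{\theta,\kappa_i\}=\kappa_i$ if $\kappa_i\le\theta^-$, and $\min\{\theta,\kappa_i\}=\theta$ otherwise. Delete the terms with $\kappa_i\le\theta^-$ from the classes, and call the resulting, possibly empty, classes $J_1,\dots,J_k$.

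For each $j$, choose a model $(Q_j,C_j)$ of $J_j$ from the list of Lemma~\ref{Lem:Short}, \ref{Lem:Linear} or~\ref{Lem:Convex}. Denote its auxiliary variables by $y^j$, and consider
\begin{equation}\label{Prob:Master}
\begin{aligned}
\min\ \ &\Gamma\theta+\sum_{i\in[m]}\varphi_i(l_i(x))+\sum_{i:\,\kappa_i\le\theta^-}h_{i,\kappa_i}(l_i(x))+\sum_{j\in[k]}C_j(x,\theta,z_j,y^j)\\
\mathrm{s.t.}\ \ &x\in P,\quad \theta^-\le\theta\le\theta^+,\\
&(x,\theta,z_j,y^j)\in Q_j,\quad z_j\in\Z\qquad(j\in[k]).
\end{aligned}
\end{equation}
There are $N^{O(k)}$ such programs. Each has $k\le N$ integer variables and is solved in time $N^{O(k)}$ by Proposition~\ref{Prop:Lenstra}. Let $V$ be the smallest optimal value, attained at a point with components $(x,\theta)$.

Let $x^*$ be optimal for~\eqref{Prob:Gamma}, and let $\theta^*$ attain the minimum in~\eqref{Eq:FPhi} for $x^*$. By completeness, $(x^*,\theta^*)$ extends to a feasible point of one of the programs~\eqref{Prob:Master}, with value $\Phi(x^*,\theta^*)$. Hence $V\le F(x^*)$.

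By soundness, $\Phi(x,\theta)\le V$. Lemma~\ref{Lem:Round} yields $x'\in\X$ with $F(x')\le V\le F(x^*)$, so $x'$ is optimal.
\end{proof}

\begin{remark}[Two--sided deviations]
The theorem also allows uncapped deviations of the form $\max\{\psi'(x_\nu),\psi''(-x_\nu)\}$, where each of the two monotone branches is assigned to a class. Let $\mu$ be the minimum of this function over the integers in $[-B,B]$, and add $\mu$ to the breakpoints for $\theta$. For $\theta\le\mu$, the term contributes its interpolated deviation minus $\theta$, which is jointly convex. For $\theta\ge\mu$, at most one branch exceeds $\theta$ at any integer, so the contribution is the sum of those of the two branches.
\end{remark}

\begin{remark}[Knapsack uncertainty]
Adelhütte and Liers also ask about the knapsack uncertainty sets of Poss \cite{Poss}. Let the uncertain terms be uncapped. Suppose that the adversary maximizes $\sum_i\zeta_i\delta_i(x)$ over all $\zeta\in[0,1]^m$ whose vector $\sigma$ of class sums satisfies $W\sigma\le b$. Here $W$ and $b$ are nonnegative and integral, have any number of rows, and count towards $N$. By linear programming duality, this maximum equals
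\[
\min\Big\{b^T\pi+\sum_{j\in[k]}H_{J_j}(x,\theta_j):\ 0\le\pi\le B\mathbf 1,\ \ 0\le\theta_j\le\min\{B,(W^T\pi)_j\}\Big\}
\]
for $x\in\X$. Using the threshold $\theta_j$ in the $j$--th model, the proof above again gives time $N^{O(k)}$.
\end{remark}

\section{Lower bounds for programs with many classes of deviations}\label{Sec:Lower}
Both reductions start from the clique problem. Let $G$ be a graph on $\{0,\dots,\nu-1\}$ with $\nu\ge3$, and let $2\le k\le\nu$. Let $p_1,\dots,p_k$ be the $k$ smallest primes that are at least $\nu$. They are odd and of order $O(\nu\log\nu)$. Put $\Pi:=p_1\cdots p_k$, and write $t_j:=t\bmod p_j$ for $t\in\Z$.

A \emph{conflict} is a tuple $(j,a,j',a')$ with $j<j'$, $0\le a<p_j$ and $0\le a'<p_{j'}$ such that $\{a,a'\}$ is not an edge of $G$. This includes the case $a=a'$ and the case that $a$ or $a'$ is not a vertex. Let $\conf(t)$ be the number of conflicts with $t_j=a$ and $t_{j'}=a'$. By the Chinese remainder theorem,
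\begin{equation}\label{Eq:Clique}
G\text{ has a $k$--clique}\iff\conf(t)=0\text{ for some }t\in\{0,\dots,\Pi-1\}.
\end{equation}
The next lemma allows us to work with affine deviations.

\begin{lemma}\label{Lem:Offset}
Let $\X$ be a set of integer flows as in~\eqref{Prob:Flow}, let $I$ be a set of at least $\Gamma$ arcs, and let
\[
F_0(x):=c^Tx+\tp_\Gamma\big((d_ix_i+a_i)_{i\in I}\big)
\]
with $d_i\in\Z_{>0}$ and rational $c$ and $a_i$. Given a rational $\varepsilon>0$, one can construct in polynomial time a number $K$ and an instance of~\eqref{Prob:Flow} whose optimal value is within $\varepsilon$ of $K+\min_\X F_0$. The instance has the same graph and the same $\Gamma$. It has at most as many distinct positive $\Delta u_i$ as there are distinct pairs $(d_i,a_i)$.
\end{lemma}
\begin{proof}
Let $M\ge1$ bound all $d_i$, $|a_i|$ and $|x_i|$. Choose a common multiple $T$ of the $d_i$, of polynomial encoding length, with $T>\max\{M^2,\Gamma M^3/\varepsilon\}$. Substitute $x_i'=x_i+T/d_i$ for $i\in I$, which only shifts supplies and capacities. Put $\overline u:=c$ and $\Delta u_i:=d_i(1+a_i/T)$ for $i\in I$, and let the other arcs be certain. For $i\in I$, both $\Delta u_i$ and $x_i'$ are positive, and
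\[
\Delta u_ix_i'=T+(d_ix_i+a_i)+a_id_ix_i/T.
\]
The last summand has absolute value at most $\varepsilon/\Gamma$. The claim follows with $K:=\Gamma T+\sum_{i\in I}c_iT/d_i$.
\end{proof}

Negative costs and lower capacities are not essential. Replace an arc $(v,w)$ with cost $c$ and capacities $0\le\ell\le\ell'$ by a new node with demand $\ell'$, and add $\ell'$ to the supply of $w$. Join $v$ to the new node by an arc with capacity $\ell'$, cost $c_+$ and the old deviation. Join $w$ to it by a certain arc with capacity $\ell'-\ell$ and cost $(-c)_+$. This changes the objective by a constant.

\subsection{One deviating term}
\begin{theorem}\label{Theo:One}
For $\Gamma=1$, the $\Gamma$--counterpart is NP--hard in each of the following cases:
\begin{enumerate}
\item[(i)] program~\eqref{Prob:Flow} with nonnegative costs on two nodes joined by parallel arcs;
\item[(ii)] least squares with intervals of equal length, over a bounded part of a grid $d_1\Z\times\dots\times d_m\Z$;
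\item[(iii)] unweighted deadline terms over a product of arithmetic progressions in the plane.
\end{enumerate}
In (ii) and (iii), the uncertain terms form one linear class, and every separable convex function can be minimized over $\X$ in polynomial time.
\end{theorem}
\begin{proof}
A conflict corresponds to a residue $b$ modulo $d=p_jp_{j'}$. For each conflict, list the $d$ residues modulo $d$, but replace $b$ by a second copy of $(b+1)\bmod d$. For $\theta\in\Z$, the sum of $(\theta-a)\bmod d$ over the listed residues $a$ equals
\[
\binom d2-\big((\theta-b)\bmod d\big)+\big((\theta-b-1)\bmod d\big)=
\begin{cases}\binom d2-1+d,&\theta\equiv b \pmod d,\\[2pt] \binom d2-1,&\text{otherwise.}\end{cases}
\]
Let $(a_i,d_i)$, $i\in[m]$, be all listed residues with their moduli. Let $\beta$ be the sum of $\binom d2-1$ over all conflicts. Define
\[
Y:=\{y\in[0,2\Pi]^m:y_i\in a_i+d_i\Z\ \text{for all }i\},\qquad S(y):=m\max_iy_i-\sum_iy_i.
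\]
For $y\in Y$ and $\theta=\max_iy_i$, we have
\[
S(y)\ge\sum_i\big((\theta-a_i)\bmod d_i\big)\ge\beta+\conf(\theta).
\]
Conversely, if $\conf(\theta)=0$ for an integer $\theta\in[\Pi,2\Pi)$, then $y_i:=\theta-((\theta-a_i)\bmod d_i)$ defines a point of $Y$ with $S(y)\le\beta$. By~\eqref{Eq:Clique}, $\min_YS$ equals $\beta$ if $G$ has a $k$--clique and is at least $\beta+1$ otherwise.

(i) Write $y_i=d_ix_i+a_i$, so that $x$ ranges over the integer points of a box. Regard the $x_i$ as flows on parallel arcs, and add a certain arc of cost $0$ that carries the rest of a large supply. Up to a constant, $S/m$ has the form $F_0$ with $\Gamma=1$. Apply Lemma~\ref{Lem:Offset} with $\varepsilon=1/(3m)$. The total flow is fixed, so adding a constant to all nominal costs makes them nonnegative.

(ii) Let $\X:=\{a-y:y\in Y\}$, $L:=4m\Pi^2$, $\overline u_i:=a_i-L$ and $\Delta u_i:=mL$. Then $x_i-\overline u_i=L-y_i$. Since $m\ge2$, the deviation of term $i$ is $m(m-2)L^2+2mLy_i$. Hence
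\[
F(x)=m(m-1)L^2+2L\,S(y)+\|y\|_2^2.
\]
As $\|y\|_2^2\le L$ and $S$ is integral, every minimizer of $F$ minimizes $S$.

(iii) Let $\X$ consist of the vectors $(x,x')$ with $x_i=my_i$ and $x_i'=2\Pi-y_i$ for $y\in Y$. The due time of $x_i$ lies in $[0,2m\Pi]$, and that of $x_i'$ is $0$. Then $F=2m\Pi+S(y)$.

In (ii) and (iii), a separable convex function is minimized by one bisection for each $y_i$.
\end{proof}

\subsection{Few distinct deviations}
The next reduction uses only $k+1$ slopes. The threshold encodes $k$ vertices through its residues. Arcs with the same deviation but different nominal costs read off a residue, and certain arcs test the conflicts.

\begin{theorem}\label{Theo:ETH}
Program~\eqref{Prob:Flow} is W[1]--hard when parameterized by the number $k$ of distinct positive $\Delta u_i$. Unless the ETH fails, it cannot be solved in time $f(k)N^{o(k)}$ for any computable $f$, where $N$ is the encoding length.
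\end{theorem}
\begin{proof}
The $k$--clique problem is W[1]--hard, and under the ETH it has no algorithm with running time $f(k)\nu^{o(k)}$ \cite{CHKX}. It thus suffices to reduce it, in time polynomial in $\nu$, to program~\eqref{Prob:Flow} with at most $k+1$ distinct positive deviations.

\emph{Variables.} Each integer variable $x_i$, $i\in I$, has an affine function $A_i$ and a weight $\lambda_i\in(0,1)$. There are two kinds:
\begin{itemize}
\item A \emph{clock} has range $\{0,\dots,\Pi-1\}$, function $A_i(x_i)=x_i$ and weight $1/2$.
\item For $j\in[k]$ and $a\in\{0,\dots,p_j\}$, a \emph{$(j,a)$--sensor} has range $\{0,\dots,\Pi\}$, function $A_i(x_i)=p_jx_i-1/2$ and weight $1-\hat a/p_j$. Here $\hat a:=1/4$ for $a=0$, $\hat a:=p_j-1/4$ for $a=p_j$, and $\hat a:=a$ otherwise.
\end{itemize}
Let $R\ge1$ be the number of conflicts. For each $j$, take $R$ copies of the $(j,a)$--sensor for $0<a<p_j$, and $R(1+2p_j^2)$ copies for each $a\in\{0,p_j\}$. Also take $2Rp_j$ clocks. If this gives $N_1$ variables in total, add $2N_1$ further clocks, called \emph{anchors}.

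The weights of a $(j,a)$--sensor and a $(j,p_j-a)$--sensor sum to $1$, and the number of clocks is even. Hence $\Gamma:=\sum_{i\in I}\lambda_i=|I|/2$ is an integer.

\emph{Couplers.} A \emph{coupler} is a summand $g(\sigma)$, where $\sigma$ is a signed sum of variables and $g$ is convex and $1/4$--Lipschitz. We use two kinds:
\begin{itemize}
\item For each $j$, there are $2Rp_j$ couplers in which $\sigma$ is one clock minus the sum of $p_j$ copies of the $(j,p_j)$--sensor. We set $g(\sigma)=-\sigma(p_j-1-\sigma)/(4p_j)$ on $\{0,\dots,p_j-1\}$, and continue with slope $-1/4$ to the left and $1/4$ to the right.
\item For each conflict $(j,a,j',a')$, there is one coupler with $g(\sigma)=(\sigma-1)_+/4$. Its sum $\sigma$ contains a $(j,a)$--sensor and a $(j',a')$--sensor with sign $+$, and a $(j,a+1)$--sensor and a $(j',a'+1)$--sensor with sign $-$.
\end{itemize}
There are enough copies to use each variable in at most one coupler and the anchors in none. Let $D(x)$ be the sum of all couplers, and define
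\[
F_1(x):=\tp_\Gamma\big((A_i(x_i))_{i\in I}\big)-\sum_{i\in I}\lambda_iA_i(x_i)+D(x).
\]
Put $\rho_\lambda(s):=s_+-\lambda s$. Proposition~\ref{Prop:Dual} and $\sum_i\lambda_i=\Gamma$ give
\[
F_1(x)=\min_{\theta\in\R}E(x,\theta),\qquad E(x,\theta):=\sum_{i\in I}\rho_{\lambda_i}(A_i(x_i)-\theta)+D(x).
\]

\emph{The threshold is an integer.} Given $(x,\theta)$, let $t$ be a point of $\{0,\dots,\Pi-1\}$ nearest to $\theta$. Each anchor costs at least $|\theta-t|/2$. Setting $\theta$ and all anchors to $t$ saves at least $N_1|\theta-t|$ on the anchors. It adds at most $N_1|\theta-t|$ elsewhere, because $\rho_\lambda$ is $1$--Lipschitz. So we may assume $\theta=t$.

\emph{The threshold determines the variables.} Define the \emph{ideal value} of a clock to be $t$. For a $(j,a)$--sensor, write $p=p_j$ and $t=pz+t_j$. Its ideal value is $z+1$ if $t_j\ge a$, and $z$ otherwise. All ideal values lie in the prescribed ranges. The costs of the sensor at $z$ and at $z+1$ are
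\begin{equation}\label{Eq:Sensor}
\frac{p-\hat a}{p}\Big(t_j+\frac12\Big)\qquad\text{and}\qquad\frac{\hat a}{p}\Big(p-t_j-\frac12\Big).
\end{equation}
The second minus the first is $\hat a-t_j-1/2$. This is at most $-1/4$ if $t_j\ge a$, and at least $1/4$ otherwise. Each further step to the left of $z$ costs $p-\hat a\ge1/4$, and each step to the right of $z+1$ costs $\hat a\ge1/4$.

Thus every sensor and every clock pays at least $1/4$ per unit of distance from its ideal value. It can reduce $D$ by at most $1/4$ per unit. Hence the vector of ideal values minimizes $E(\cdot,t)$.

\emph{The cost of the ideal vector.} By~\eqref{Eq:Sensor}, a $(j,0)$--sensor and a $(j,p)$--sensor together cost $1/4$. One sensor for each $a=1,\dots,p-1$ costs in total
\[
\frac{p-t_j-\frac12}{p}\cdot\frac{t_j(t_j+1)}2+\frac{t_j+\frac12}{p}\cdot\frac{(p-t_j-1)(p-t_j)}2=\frac{t_j(p-1-t_j)}2+\frac{p-1}4.
\]
In a coupler of the first kind, $\sigma=t-pz=t_j$. The $2Rp$ couplers of this kind contribute $-Rt_j(p-1-t_j)/2$. This cancels the dependence of the sensor costs on $t_j$.

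The ideal values of a $(j,a)$--sensor and a $(j,a+1)$--sensor differ by $1$ if $t_j=a$, and agree otherwise. So the couplers of the second kind contribute $\conf(t)/4$. Altogether,
\begin{equation}\label{Eq:Value}
\min_xF_1(x)=\frac R4\sum_{j\in[k]}(p_j+2p_j^2)+\frac14\min_{0\le t<\Pi}\conf(t).
\end{equation}

\emph{The network.} Collect all unused variables, with sign $+$, in one more coupler with $g=0$. Create a root and one node per coupler. A variable with sign $+$ becomes an arc from the root to its coupler, and a variable with sign $-$ becomes an arc in the opposite direction. Its unit cost is the coefficient of $x_i$ in $-\lambda_iA_i(x_i)$.

Give each coupler node the supply $U:=|I|\Pi$, and give the root the matching demand. The coupler node must then send $\sigma+U\in[0,2U]$ further units to the root. For this, add one certain arc per linear piece of $g$ on $[-U,U]$, with the length of the piece as capacity and its slope as unit cost. By convexity, the cheapest routing costs $g(\sigma)-g(-U)$.

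The network has polynomial encoding length. Its objective has the form $F_0$ of Lemma~\ref{Lem:Offset}, and $\min F_0$ differs from $\min F_1$ by a known constant. The only pairs $(d_i,a_i)$ are $(1,0)$ and $(p_j,-1/2)$ for $j\in[k]$. Apply the lemma with $\varepsilon=1/10$. By~\eqref{Eq:Clique} and~\eqref{Eq:Value}, the optimal value of the resulting instance decides whether $G$ has a $k$--clique.
\end{proof}

\section{Practical examples}\label{Sec:Ex}
In this section, $\X$ satisfies Assumption~\ref{Ass}(i).

\paragraph*{Linear and congestion costs under uncertainty}
\begin{example}
For terms $u_ix_i$, take $\varphi_i(t)=\overline u_it$, $\psi_i(t)=(\Delta u_it)_+$ and $\kappa_i=\infty$. If $\X\subseteq\{0,1\}^n$, all terms form one short class. This recovers the oracle--polynomiality in \cite{BS}, although with more calls and with costs of both signs.

For general ranges, terms with the same $\Delta u_i>0$ form a linear class. With $k$ distinct values, program~\eqref{Prob:Flow} is therefore solvable in time $N^{O(k)}$, and this is tight by Theorem~\ref{Theo:ETH}. Any number of binary variables with arbitrary deviations adds only one class.

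If only the $k$ linear classes are present, then all $a_i$ vanish, so Lemma~\ref{Lem:Linear} uses a single interval $[r^-,r^+]$. At the threshold of Proposition~\ref{Prop:Dual}, fewer than $\Gamma$ deviations exceed $\theta$, so only counts $s<\Gamma$ are needed. The running time improves to $\Gamma^kk^{O(k)}N^{O(1)}$. Thus robust integer flows are fixed--parameter tractable in $k+\Gamma$, W[1]--hard in $k$, and NP--hard for $\Gamma=1$.
\end{example}

\begin{example}
Consider congestion costs $u_i\,g(x_i)$ with $\overline u_i\ge0$ and a convex nondecreasing function $g\colon\Z\to\Z_{\ge0}$, such as $g(t)=t_+^2$. Terms with the same $\Delta u_i$ form a convex class with $\psi=\Delta u_i\,g$. The $\Gamma$--counterpart is polynomially solvable for every fixed number of distinct $\Delta u_i$.
\end{example}

\paragraph*{Quadratic programs under uncertainty}
\begin{example}
For least squares, take $l_i(x)=-x_i$, $\kappa_i=\infty$ and
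\[
\varphi_i(t)=(t+\overline u_i)^2,\qquad\psi_i(t)=\big(2\Delta u_i\,t+2\Delta u_i\,\overline u_i+\Delta u_i^2\big)_+.
\]
After scaling, terms with the same $\Delta u_i$ form a linear class, for arbitrary rational targets. In particular, intervals of equal length give a polynomially solvable problem over every box--integer polytope. By Theorem~\ref{Theo:One}(ii), the same problem is NP--hard over a rectangular grid, where the nominal program only rounds each coordinate.
\end{example}

\paragraph*{Deadline uncertainties}
\begin{example}
For weighted terms $w_i(x_i-b_i)_+$ with $w_i>0$, take
\[
\varphi_i=0,\qquad\psi_i(t)=w_i(t-\overline b_i+\Delta b_i)_+,\qquad\kappa_i=w_i\Delta b_i.
\]
The number of classes is the number of distinct weights, for arbitrary rational $\overline b_i$ and $\Delta b_i$. The unweighted model of \cite{AL} is the case $k=1$.

For unit weights and integral data, a simpler method suffices. For $\theta\ge0$, consider
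\[
V(\theta):=\Gamma\theta+\min_{x\in P}\sum_{i\in[m]}\max\{0,\ x_i-\overline b_i,\ x_i-\overline b_i+\Delta b_i-\theta\}.
\]
This function is convex, since the objective is jointly convex. For integer $\theta$, the objective equals $\Phi(x,\theta)$, so Lemma~\ref{Lem:Round} allows us to replace $P$ by $\X$. The inner program is then the nominal program with due times $\overline b_i-(\Delta b_i-\theta)_+$. Some optimal threshold is an integer in $[0,\max_i\Delta b_i]$. Bisection therefore solves the $\Gamma$--counterpart with $O(\log(2+\max_i\Delta b_i))$ nominal programs. By Theorem~\ref{Theo:One}(iii), no polynomial reduction to the nominal program exists for arbitrary $\X$, unless $\mathrm P=\mathrm{NP}$.
\end{example}

\section{Conclusion}\label{Sec:Con}
Unless $\mathrm P=\mathrm{NP}$, the theorem of Bertsimas and Sim does not extend from binary to general integer variables, even for network flows. It does extend to separable convex programs over box--integer polytopes when the deviations fall into a bounded number of classes. Under the ETH, the exponent of the running time must grow linearly with this number.

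Several cases remain open. We do not know whether Theorem~\ref{Theo:Main} holds for $b$--matchings in nonbipartite graphs, whose polytopes need not be box--integer, or for nonlinear deviations with nonintegral translations. We have not treated mixtures of integer and continuous variables. Finally, our algorithm relies on the ellipsoid method. For flows with linear costs, the programs~\eqref{Prob:Master} are compact mixed--integer linear programs with $k$ integer variables, and it would be useful to test them numerically.

\end{document}
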